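\documentclass[10pt, a4paper]{article}

\usepackage[top=2.4cm, bottom=2.4cm, left=2cm, right=2cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\em Proof.}\hspace{1em}}{\nopagebreak\mbox{}\hfill$\Box$\smallskip}

\newcommand{\jobset}{\mathcal{J}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\stay}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Hierarchical Scheduling for Malleable Parallel Jobs\\ with Asymptotic Competitive Ratio $2-1/P$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Schedulers in multilayered systems reallocate processors periodically, using feedback about the past.
We study makespan minimization for malleable parallel jobs in such a system with $P\ge2$ processors
and fractional allocations. Cao, Sun, Qian and Wu obtained the competitive ratio $2(c+1)$, where $c$
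bounds the change of a job's parallelism between quanta, assuming equal quanta at all levels and free
reallocation. We propose an algorithm, named MW-DS, whose makespan for $n$ jobs is at most $2-1/P$
times the optimum plus $O((L+\tau)\sqrt P\log 2n)$. Here $L$ is the longest quantum and $\tau$ is the
delay for reallocating all processors. The bound holds for any number of levels, nested quanta of any
lengths, arbitrary release times and arbitrary changes of parallelism. No deterministic
non-clairvoyant algorithm has a smaller asymptotic ratio, and an additive term logarithmic in $n$ is
unavoidable for such algorithms. For the ratio $2-1/P+\epsilon$ with $0<\epsilon\le1/3$, the additive
term becomes $O((L+\tau)\epsilon^{-1}\log 2n)$. We prove a matching deterministic lower bound for
two-level systems when $\epsilon$ is small and $\epsilon^{-2}\le n\le\epsilon P$.

\medskip
\noindent\textbf{Keywords}: Hierarchical scheduling; Malleable parallel jobs; Competitive analysis;
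Multiplicative weights

\section{Introduction}

In clusters, grids and clouds, processors reach an application through several layers of schedulers.
Each layer sees only a summary of the layer below, and it revises its decisions only when its
scheduling quantum expires. The parallelism of an application, however, may change at any moment.
It is natural to ask how much this late and partial information must cost in terms of the makespan.

Cao, Sun, Qian and Wu \cite{Cao14} formulated the problem on a tree of arbitrary depth and proposed
the algorithm AC-DS. Their main theorem gives the competitive ratio $2(c+1)$. The transition factor
$c\ge1$ is the largest ratio between a job's average parallelism in two adjacent quanta. The theorem
assumes that all levels have the same quantum and that reallocation is free; the other cases are
examined by simulation. Its ratio is at least $4$ and grows with $c$. With the A-Greedy scheduler
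\cite{Agrawal06,He08} the dependence on $c$ disappears, but the resulting bound exceeds $8$. By
comparison, a centralized scheduler that sees the current parallelism of every job and reallocates
for free at every step can achieve $2-1/P$ on $P$ processors \cite{Brecht97,He07}. This is the best
deterministic ratio \cite{Shmoys95}.

In this paper, we close the gap between the two settings. We show that the hierarchy, the quanta, the
delayed feedback and the reallocation cost together add only a term that is independent of the sizes
of the jobs. As in \cite{Cao14}, allocations may be fractional and each quantum is an integral
multiple of the one below it. Let $n$ be the number of jobs, $M^*$ the optimal makespan, $L$ the
longest quantum and $\tau$ the delay for reallocating all processors. Our contributions are the
following:
\begin{itemize}
\item We combine a multiplicative desire update, summation of desires and proportional allocation
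into an algorithm MW-DS whose makespan is at most
\[
\left(2-\frac1P\right)M^*+9\sqrt P\,(L+2\tau)(\ln n+2).
\]
For $0<\epsilon\le1/3$, another setting of its parameter gives
$(2-1/P+\epsilon)M^*+3(L+2\tau)(\ln n+2)/\epsilon$. Neither bound involves the transition factor or
the shape of the tree. Every node reports one number per root quantum, and the only thing measured
about a running job is its processor utilization.
\item We bound the additive term of deterministic algorithms from below, already for two levels.
Every constant ratio requires an additive term $\Omega(L\log(n/P))$ when $n/P$ is large. A ratio of at
most $2$ requires $\Omega((L+\tau)\sqrt P)$ when $P$ is large and $n\ge4\lceil\sqrt P\rceil$. For small
$\epsilon$ and $\epsilon^{-2}\le n\le\epsilon P$, the additive term of the second bound above is
optimal up to a constant factor.
\end{itemize}

Section 2 defines the model. Section 3 presents MW-DS and analyzes its makespan, and Section 4 proves
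the lower bounds. Section 5 discusses related work and the origins of our techniques. Section 6
concludes with open questions.

\section{Hierarchical Scheduling Model}

We use the model of \cite{Cao14} and make the reallocation cost explicit. A set
$\jobset=\{J_1,\ldots,J_n\}$ of malleable jobs is executed on $P\ge2$ identical processors. Job $J_i$
is released at time $r_i\ge0$ and consists of finitely many phases. Each phase has a positive amount
of work and a parallelism $h\ge1$. With $a$ processors, where $a$ may be fractional, the job executes
work at rate $\min\{a,h\}$. We assume $h\le P$, since lowering a larger parallelism to $P$ changes no
execution rate. The span of a phase is its work divided by $h$, so span is executed at rate
$\min\{1,a/h\}$. The total work and total span of $J_i$ are denoted by $w_i$ and $l_i$.

The schedulers form a fixed tree with any number of levels, and each job is attached as a child of a
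bottom node. The root owns all processors. Every node divides the processors it receives among its
children, using only their reports. The quanta are \emph{nested}: they start together, and the
quantum of each level is an integral multiple of that of the level below. We write $L$ for the
quantum of the root. Processors stay with a job until its quantum expires, even if the job completes
earlier. An online algorithm is \emph{non-clairvoyant}: it can know only the releases and completions
so far and the parts of the jobs already executed.

Reallocation has a cost $\tau\ge0$. If the increases in the jobs' allocations at some moment add up to
$xP$, then the whole system, including the quantum clocks, stalls for time $\tau x$. A delay
proportional to the number of moved processors is also used in the simulations of \cite{Cao14}. The
theorem of that paper concerns $\tau=0$ and equal quanta.

It is convenient to divide time into \emph{rounds} $[t_q,t_{q+1})$, one for each root quantum, with
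$t_0=0$. A job is \emph{active} in round $q$ if it is released and unfinished at time $t_q$, and
$\act_q$ is the set of active jobs. Our algorithm changes allocations only at the times $t_q$, when the
quanta of all levels expire together. Let $a_i(q)$ be the allocation of $J_i$ in round $q$ and
$p_i(q)=a_i(q)/P$ its \emph{share}. Inactive jobs have share $0$, and $p_i(-1)=0$. A round then
consists of a stall followed by a quantum:
\[
t_{q+1}=t_q+\tau x_q+L,\qquad x_q=\sum_i\bigl(p_i(q)-p_i(q-1)\bigr)^+\le1 .
\]
We write $w_i(q)$ and $l_i(q)$ for the work and span of $J_i$ executed in round $q$.

Let $M=M(\jobset)$ be the makespan of the online algorithm. Let $M^*=M^*(\jobset)$ be that of an
optimal offline scheduler, which may reallocate at any time and at no cost. Clearly $M^*\ge r_i+l_i$
for every $i$. An algorithm has \emph{guarantee $(R,B)$ for $n$ jobs} if $M\le RM^*+B$ for every set of
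at most $n$ jobs. It has \emph{asymptotic competitive ratio $R$} if for every $n$ it has such a
guarantee with a finite $B$. Thus $B$ may depend on $n$ and on the system, but not on the sizes or
release times of the jobs. Theorem \ref{thm:seq} shows that the dependence on $n$ is necessary.

\section{A Hierarchical Scheduling Algorithm with Optimal Asymptotic Ratio}

Like AC-DS, our algorithm has a job-level scheduler, an aggregation scheme and an allocation policy.
We keep the aggregation scheme and replace the other two components. Throughout this section time is
measured in units of $L$, so $L=1$, except in Theorem \ref{thm:main} and the discussion following its
proof. The algorithm has one parameter $\delta\in(0,1/3]$, and we put
\[
\rho=1-\frac1P\ \ge\ \frac12,\qquad \eta=\frac{\delta}{1+2\tau}.
\]

\subsection{A Feedback-Driven Scheduler}

The job-level scheduler, called MW, applies the multiplicative weights rule
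\cite{Littlestone94,Freund97} to idle processor time. Its desires are relative weights rather than
numbers of processors. In its first active round, $J_i$ has desire $e^{-3\eta r_i/4}$. If $J_i$ is active
in round $q$ and does not complete in it, then
\begin{equation}\label{eq:update}
d_i(q+1)=d_i(q)\,e^{-\eta v_i(q)},\qquad\text{where}\quad
v_i(q)=\frac1\rho\left(1-\frac{w_i(q)}{a_i(q)}\right).
\end{equation}
A job therefore loses weight according to the fraction of its allocation that it leaves idle. The
initial desire decreases with the release time, so that a stream of new jobs cannot keep displacing
old jobs that use their processors well. The rule needs no knowledge of $n$.

\subsection{A Desire Aggregation Scheme}

Intermediate nodes use the Desire-Sum (DS) scheme of \cite{Cao14}. At the start of a round, a node
reports the sum of its children's desires, where inactive jobs count as zero. The root obtains
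\[
D_q=\sum_{J_i\in\act_q}d_i(q).
\]

\subsection{A Processor Allocation Policy}

A node with desire $d>0$ that receives $a$ processors gives $a\,d'/d$ of them to a child with desire
$d'$. A node with desire zero allocates nothing. This takes time linear in the number of children.
When a lower-level quantum expires inside a round, the allocations are left as they are. We call the
resulting algorithm MW-DS.

The fractions along the path from the root to a job telescope, so for every tree
\begin{equation}\label{eq:share}
p_i(q)=d_i(q)/D_q>0\qquad (J_i\in\act_q).
\end{equation}
A round with active jobs and no completion executes at least $\sum_i\min\{a_i(q),1\}\ge1$ work. Hence
all jobs are eventually completed.

\subsection{Performance Analysis}

As in Graham's analysis of list scheduling \cite{Graham69}, we charge the time lost by the system to
the span of the last completed job. Multiplicative weights allow this at the price of a factor
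$1+\delta$. To remove that factor, we use two kinds of slack between a job's idleness and its
progress. One is available when the job's share is small, and the other when it is large.

Let $\stay_q=\act_q\cap\act_{q+1}$ be the set of jobs that are active in round $q$ and do not complete
in it.

\begin{lemma}\label{lem:job}
Let $J_i\in\stay_q$, and write $p=p_i(q)$, $v=v_i(q)$ and $s=l_i(q)$. Then
\begin{itemize}
\item[(a)] $0\le v\le s\le1$;
\item[(b)] if $p\le 1/(1+\delta(P-1))$, then $(1+\delta)v\le s$;
\item[(c)] if $p\ge\delta$, then $\delta+(1-\delta)v\le s$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a=pP$. The numbers $v$ and $s$ are the averages over the quantum of
$\hat v=(1-h/a)^+/\rho$ and $\hat s=\min\{1,a/h\}$, where $h$ is the current parallelism. The claims are
linear in $v$ and $s$, so it suffices to prove them for $\hat v$ and $\hat s$.

If $h\ge a$, then $\hat v=0$ and $\hat s\ge a/P=p$, and all three claims hold. If $h<a$, then
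$\hat s=1$ and
\[
0\le\hat v\le\frac{1-1/a}{\rho}=1-\frac{1/p-1}{P-1}\le1 .
\]
This gives (a) and (c). Under the hypothesis of (b) it gives $\hat v\le1-\delta$, and so
$(1+\delta)\hat v\le1$.
\end{proof}

Let $W_q$ be the total work executed in round $q$. We define the \emph{lost time} of the round as
\[
C_q=1-W_q/P+\tau x_{q+1},
\]
which counts its idle capacity and the stall that follows it. Let
$O_{q+1}=\sum_{J_i\in\stay_q}d_i(q+1)$ be the desire carried over to the next round, with $O_0=0$.
When $\stay_q\ne\emptyset$, let $f_q<1$ be the total share of the jobs that complete in round $q$, and
define
\[
\alpha_q=-\ln(1-f_q),\qquad
\beta_q=\ln\frac{D_{q+1}}{O_{q+1}},\qquad
\phi_q=-\frac1\eta\ln\sum_{J_i\in\stay_q}\frac{p_i(q)}{1-f_q}\,e^{-\eta v_i(q)} .
\]
These measure the effects of completions, of arrivals and of the update (\ref{eq:update}),
respectively. We have $\alpha_q,\beta_q\ge0$, and $0\le\phi_q\le1$ by Lemma \ref{lem:job}(a). By
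(\ref{eq:share}), $O_{q+1}=D_q(1-f_q)e^{-\eta\phi_q}$, so
\begin{equation}\label{eq:total}
\ln D_{q+1}-\ln D_q=\beta_q-\alpha_q-\eta\phi_q .
\end{equation}

\begin{lemma}\label{lem:round}
If $\stay_q\neq\emptyset$, then
\[
C_q\le\rho\min\bigl\{(1+\delta)\phi_q,\ \delta+(1-\delta)\phi_q\bigr\}+(1+\tau)\alpha_q+\tau\beta_q .
\]
\end{lemma}

\begin{proof}
We drop the index $q$ where possible. On $\stay_q$, define the probability vectors
$\pi_i=p_i(q)/(1-f)$ and $\pi_i'=\pi_ie^{\eta(\phi-v_i)}$. Let $\bar v=\sum_i\pi_iv_i$ and
$\mu=\min\{\phi,1-\phi\}$.

We first bound the idle capacity. By convexity, $e^{-\eta v}\le1-(1-e^{-\eta})v$ and
$e^{\eta(1-v)}\le1+(e^\eta-1)(1-v)$ for $v\in[0,1]$. Averaging with $\pi$ and taking logarithms gives
\[
\eta\phi\ge(1-e^{-\eta})\bar v\ge\frac{\eta\bar v}{1+\eta},\qquad
\eta(1-\phi)\le(e^\eta-1)(1-\bar v)\le\frac{\eta(1-\bar v)}{1-\eta}.
\]
Together these say that $\bar v\le\phi+\eta\mu$. Since $f\le\alpha$,
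\begin{equation}\label{eq:idle}
1-\frac{W_q}P=\sum_{J_i\in\act_q}p_i(q)\left(1-\frac{w_i(q)}{a_i(q)}\right)
\le f+\rho\bar v\le\alpha+\rho(\phi+\eta\mu).
\end{equation}

Next, $x_{q+1}$ is the total variation distance between $p(q)$ and $p(q+1)$. The distance from $p(q)$
to $\pi$ is $f\le\alpha$. The distance from $\pi'$ to $p(q+1)$ is $1-e^{-\beta}\le\beta$. Moreover,
\[
\pi_i\ge e^{-\eta\phi}\pi_i'\ge(1-\eta\phi)\pi'_i,\qquad
\pi'_i\ge e^{-\eta(1-\phi)}\pi_i\ge(1-\eta(1-\phi))\pi_i ,
\]
so the distance from $\pi$ to $\pi'$ is at most $\eta\mu$. Hence $x_{q+1}\le\alpha+\eta\mu+\beta$. With
(\ref{eq:idle}), this yields
\[
C_q\le\rho\phi+\eta(\rho+\tau)\mu+(1+\tau)\alpha+\tau\beta .
\]
The lemma follows because $\eta(\rho+\tau)\le\rho\eta(1+2\tau)=\rho\delta$.
\end{proof}

We now define a potential for the last completed job. Call this job $J_k$, and let $Q$ be the round in
which it completes. In rounds with $t_q<r_k$, set $d_k(q)=e^{-3\eta r_k/4}$ and $v_k(q)=l_k(q)=0$,
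without counting this desire in $D_q$. For $q\le Q$ with $\act_q\ne\emptyset$, let
\[
z_q=\ln\bigl(d_k(q)/D_q\bigr).
\]
Once $J_k$ is active, $z_q=\ln p_k(q)\le0$. Put $F_0(z)=(1+\delta)z$ and $\zeta=\ln\delta+\eta$, and
define
\[
\begin{array}{lll}
\lambda=1+\delta, & F(z)=F_0(z), & \text{if }\delta>1/(3\sqrt P),\\[2pt]
\lambda=1, & F(z)=F_0(z)-2\delta(z-\zeta)^+, & \text{if }\delta\le1/(3\sqrt P).
\end{array}
\]
In both cases $F$ is continuous and piecewise linear, with slopes in $[1-\delta,1+\delta]$. Also,
\begin{equation}\label{eq:gap}
F(z)\le0\quad\text{and}\quad F_0(z)-F(z)\le2\delta\ln(1/\delta)\le1\qquad\text{for }z\le0 .
\end{equation}

\begin{lemma}\label{lem:potential}
Let $q<Q$ and $\stay_q\ne\emptyset$. If $J_k$ is active in round $q$, then
\[
C_q\le\rho\lambda\,l_k(q)+\frac\rho\eta\bigl(F(z_{q+1})-F(z_q)\bigr)+\frac{3\beta_q}{2\eta}.
\]
If $J_k$ is not yet active, the same inequality holds with $F_0$ in place of $F$.
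\end{lemma}

\begin{proof}
Write $v=v_k(q)$, $s=l_k(q)$, $\phi=\phi_q$ and $\tilde z=z_q+\eta(\phi-v)$. Let $\Phi=F$ if $J_k$ is
active and $\Phi=F_0$ otherwise. We claim that
\begin{equation}\label{eq:key}
\min\bigl\{(1+\delta)\phi,\ \delta+(1-\delta)\phi\bigr\}\le
\lambda s+\frac{\Phi(\tilde z)-\Phi(z_q)}{\eta}.
\end{equation}
If $J_k$ is not active, the right side equals $(1+\delta)\phi$. If $J_k$ is active and
$\delta>1/(3\sqrt P)$, it equals $(1+\delta)(s+\phi-v)$, which is at least $(1+\delta)\phi$ by Lemma
\ref{lem:job}(a).

Suppose then that $J_k$ is active and $\delta\le1/(3\sqrt P)$. Let $\omega$ be the fraction of the
interval between $z_q$ and $\tilde z$ that lies below $\zeta$. If the interval is a single point, take
$\omega=1$ when $z_q\le\zeta$ and $\omega=0$ otherwise. The right side of (\ref{eq:key}) equals
\[
\omega\bigl[s+(1+\delta)(\phi-v)\bigr]+(1-\omega)\bigl[s+(1-\delta)(\phi-v)\bigr].
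\]
Note that $|\tilde z-z_q|\le\eta\le1/3$.
\begin{itemize}
\item If $\omega>0$, then $z_q\le\zeta+\eta$, so $p_k(q)\le\delta e^{2\eta}\le2\delta$. Since
$2\delta(1+\delta(P-1))\le2/3+2/9<1$, Lemma \ref{lem:job}(b) applies. The first bracket is thus at
least $(1+\delta)\phi$.
\item If $\omega<1$, then $z_q\ge\zeta-\eta$, so $p_k(q)\ge\delta$. By Lemma \ref{lem:job}(c), the second
bracket is at least $\delta+(1-\delta)\phi$.
\end{itemize}
This proves (\ref{eq:key}).

By (\ref{eq:update}) and (\ref{eq:total}), $z_{q+1}=\tilde z+\alpha_q-\beta_q$. The bounds on the slopes
give $\Phi(\tilde z)\le\Phi(z_{q+1})-(1-\delta)\alpha_q+(1+\delta)\beta_q$. Combining this with
(\ref{eq:key}) and Lemma \ref{lem:round}, we get
\[
C_q\le\rho\lambda s+\frac\rho\eta\bigl(\Phi(z_{q+1})-\Phi(z_q)\bigr)
+\frac{\eta(1+\tau)-\rho(1-\delta)}{\eta}\,\alpha_q+\frac{\eta\tau+\rho(1+\delta)}{\eta}\,\beta_q .
\]
Finally, $\eta(1+\tau)\le1/3\le\rho(1-\delta)$ and $\eta\tau+\rho(1+\delta)\le1/6+4/3=3/2$.
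\end{proof}

It remains to control the arrivals. We start the accounting at a round after which new jobs carry
little weight. Let $H=1+\tau$, which bounds the length of a round. Call round $q$ \emph{light} if
\[
O_q\le n\,e^{-3\eta(t_q-H)/4}.
\]
Round $0$ is light. Let $q^*\le Q$ be the last light round, let $t^*=t_{q^*}$, and put
\[
Y=\frac34(t^*-H)-\frac{\ln 2n}{\eta}.
\]
Let $\sigma_i$ be the span of $J_i$ executed before $t^*$. Let $W'>0$ be the total work not executed
before $t^*$, including that of jobs released later.

\begin{lemma}\label{lem:light}
The following statements hold.
\begin{itemize}
\item[(a)] $\stay_q\ne\emptyset$ for $q^*\le q<Q$, and $\sum_{q=q^*}^{Q-1}\beta_q\le1$.
\item[(b)] $-z_{q^*}/\eta\le\frac34r_k+\sigma_k-Y$.
\item[(c)] $M^*\ge Y+W'/P$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\nu_q$ jobs are active for the first time in round $q$. Each was released no earlier
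than $t_q-H$, so each has desire at most $e^{-3\eta(t_q-H)/4}$. If $q^*<q\le Q$, then round $q$ is not
light. Hence $O_q>0$ and $D_q\le(1+\nu_q/n)O_q$. This gives $\stay_{q-1}\ne\emptyset$ and
$\beta_{q-1}\le\nu_q/n$, which proves (a). In particular $\act_{q^*}\ne\emptyset$, which also holds when
$q^*=Q$.

Since round $q^*$ is light, $D_{q^*}\le2n\,e^{-3\eta(t^*-H)/4}=e^{-\eta Y}$. By (\ref{eq:update}) and
Lemma \ref{lem:job}(a),
\[
d_i(q^*)\ge e^{-\eta(3r_i/4+\sigma_i)}
\]
for every $J_i\in\act_{q^*}$, and also for $i=k$. The case $i=k$ gives (b).

For $J_i\in\act_{q^*}$ we have $d_i(q^*)\le D_{q^*}$, so $r_i+\sigma_i\ge Y$. Jobs released after $t^*$
satisfy the same inequality, because $t^*\ge Y$. No schedule can get past the first $\sigma_i$ units
of the span of $J_i$ before time $r_i+\sigma_i$. Every schedule therefore executes all the work counted
in $W'$ after time $Y$, which proves (c).
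\end{proof}

We can now state the main result, in the original units of time.

\begin{theorem}\label{thm:main}
Consider any hierarchy with $P\ge2$ processors, fractional allocations, nested quanta with root
quantum $L$, and reallocation cost $\tau\ge0$. For $0<\delta\le1/3$ and any set $\jobset$ of $n$ jobs,
MW-DS satisfies
\[
M(\jobset)\le\left(2-\frac1P+\delta\right)M^*(\jobset)+\frac{3(L+2\tau)(\ln n+2)}{\delta}.
\]
If $\delta\le1/(3\sqrt P)$, then it satisfies
\[
M(\jobset)\le\left(2-\frac1P\right)M^*(\jobset)+\frac{3(L+2\tau)(\ln n+2)}{\delta}.
\]
\end{theorem}

\begin{proof}
We again take $L=1$. Let $q'$ be the first round from $q^*$ on in which $J_k$ is active. By Lemma
\ref{lem:light}(a), we may sum Lemma \ref{lem:potential} over $q^*\le q<Q$. The potential differences
add up to
\[
F_0(z_{q'})-F_0(z_{q^*})+F(z_Q)-F(z_{q'})\le1-(1+\delta)z_{q^*},
\]
where we used (\ref{eq:gap}) and $z_{q'},z_Q\le0$. By Lemma \ref{lem:light}(a) and (b),
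\begin{align*}
\sum_{q=q^*}^{Q-1}C_q
&\le\rho\lambda(l_k-\sigma_k)+\rho(1+\delta)\left(\frac34r_k+\sigma_k-Y\right)+\frac5{2\eta}\\
&\le\rho\lambda M^*+\rho\delta t^*-\rho(1+\delta)Y+\frac5{2\eta}.
\end{align*}
The second line uses $\frac34(1+\delta)\le1\le\lambda$, $\sigma_k\le t^*$ and $r_k+l_k\le M^*$.

After time $t^*$, the schedule consists of the stall of round $q^*$, then a quantum and a stall for
each $q$ with $q^*\le q<Q$, and finally at most one quantum. Using Lemma \ref{lem:light}(c), we obtain
\begin{align*}
M&\le t^*+H+\sum_{q=q^*}^{Q-1}(1+\tau x_{q+1})\ \le\ t^*+H+\frac{W'}P+\sum_{q=q^*}^{Q-1}C_q\\
&\le(1+\rho\lambda)M^*+(1+\rho\delta)t^*-(1+\rho+\rho\delta)Y+H+\frac5{2\eta}.
\end{align*}
Substitute the definition of $Y$. The coefficient of $t^*$ becomes $\frac14(1-\rho(3-\delta))$, which is
negative because $\rho\ge1/2$ and $\delta\le1/3$. Since $1+\rho+\rho\delta\le7/3$ and $H\le1/(3\eta)$,
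\[
M-(1+\rho\lambda)M^*\le\frac{11}4H+\frac{7\ln2n}{3\eta}+\frac5{2\eta}
\le\frac1\eta\left(\frac73\ln 2n+\frac{41}{12}\right)\le\frac{3(\ln n+2)}{\eta}.
\]
The two values of $\lambda$ give the two bounds.
\end{proof}

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main}, MW-DS with $\delta=1/(3\sqrt P)$ has asymptotic competitive
ratio $2-1/P$, with additive term $9\sqrt P(L+2\tau)(\ln n+2)$, for any number of levels and any
transition factor.
\end{corollary}

If every job has work at least $L$, then $n\le PM^*/L$. On a fixed system the additive term is then
logarithmic in $M^*$, however many jobs there are.

The bound $2(c+1)M^*$ of \cite{Cao14} is stated without an additive term. Theorem \ref{thm:seq}(b)
below uses only sequential jobs, for which $c=1$. It shows that such a term is needed once the unused
part of each job's last quantum is counted. For a direct comparison, take $\tau=0$ and $\delta=1/3$.
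Our bound is then below $4M^*\le2(c+1)M^*$ whenever $M^*\ge6L(\ln n+2)$. We claim no improvement for
shorter schedules.

The transition factor cannot be removed by a better analysis of AC-DS, which offers a job at most its
average parallelism in the previous quantum, starting from one processor. Let $g\ge2$ be an integer
and $P=g^g$. Consider a single job that repeats the following block: phases of parallelism
$g,g^2,\ldots,g^g$, each of span $L/g$, and then a sequential phase of span $L$. AC-DS spends one
quantum on every phase. It thus needs time $(g+1)L$ per block, while the optimum needs $2L$.

\section{Lower Bounds}

In this section the system has two levels, so the jobs are children of the root and allocations change
only at the starts of rounds. All jobs are released at time $0$. The online algorithm is deterministic
and may know $n$.

We build the jobs while simulating the algorithm. When we prescribe the parallelism of a job for some
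period, we append to it a phase with exactly the work that the algorithm executes on it in that
period, omitting empty phases. To \emph{retire} a job is to append a sequential closing phase of work
$\xi>0$, after which the job ends. No job completes before it is retired, so the algorithm behaves on
the final job set exactly as in the simulation. Closing phases add at most $n\xi$ to $M^*$. We ignore
them below, since $\xi$ can tend to $0$ in each resulting bound.

\subsection{Sequential Jobs}

Part (a) of the next theorem is the classical bound of Shmoys, Wein and Williamson \cite{Shmoys95}. We
include a proof to cover fractional allocations and additive terms.

\begin{theorem}\label{thm:seq}
Suppose that a deterministic algorithm for the two-level system has guarantee $(R,B)$ for $n$ jobs,
where $R\ge1$, even if only on sequential jobs. Then
\begin{itemize}
\item[(a)] $R\ge2-1/P-P/n$;
\item[(b)] $B\ge bL/2$ for every integer $b\ge1$ with $2P\lceil2R\rceil^b\le n$.
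\end{itemize}
In particular, no deterministic algorithm has an asymptotic competitive ratio below $2-1/P$.
\end{theorem}

\begin{proof}
For sequential jobs, constant allocations proportional to the works show that
$M^*=\max\{\max_iw_i,\ \sum_iw_i/P\}$.

(a) Run $n$ sequential jobs until time $(1-1/P)T$. At most $(P-1)T$ work has been executed, and some
job has received at most $PT/n$ of it. Give that job total work $T$ and retire the others. Then
$M^*=T$ and $M\ge(2-1/P-P/n)T$. Let $T\to\infty$.

(b) Let $g=\lceil2R\rceil\ge2$ and start with $2Pg^b$ sequential jobs. In each of the first $b$ rounds,
as soon as the allocations are chosen, keep the fraction $1/g$ of the unretired jobs with the smallest
allocations and retire the rest. The kept jobs hold at most $P/g$ processors together. At least
$2P(g-1)\ge Pg$ jobs are retired in the round, so each kept job holds at most $1/g$ processors. After
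these $b$ rounds, retire the remaining jobs. Then $M\ge bL$ and $M^*\le bL/g$, so
$B\ge bL(1-R/g)\ge bL/2$.
\end{proof}

\subsection{Jobs with Varying Parallelism}

Near the optimal ratio, a larger additive term is necessary. We adapt the coin-flipping adversary from
prediction with expert advice \cite{CesaBianchi97}. The additional difficulty is that the offline
schedule must waste almost no capacity.

\begin{theorem}\label{thm:lower}
Let $m,b\ge1$ be integers, let $n=2^{b+1}m$ and $\epsilon\ge0$, and suppose that
\[
\theta=\epsilon+\frac nP+\frac1m\le\frac1{32}.
\]
If a deterministic algorithm for the two-level system has guarantee $(2+\epsilon,B)$ for $n$ jobs, then
$B\ge b(L+\tau)/(1024\,\theta)$.
\end{theorem}

\begin{proof}
Call a job or a phase \emph{wide} if its parallelism is $P$, and \emph{narrow} if it is $1$.
\emph{Running time} means time outside stalls. A \emph{step} consists of $\lfloor\tau/L\rfloor+1$
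consecutive rounds. Its running time $\Lambda$ satisfies $\Lambda\ge(L+\tau)/2$ and $\Lambda-L\le\tau$.
Put $N=\lfloor1/(32\theta)\rfloor^2$ and $T=bN\Lambda$.

\smallskip
\emph{The job set.} First, all $n$ jobs are wide for running time $2T$. We then retire the $n/2$ jobs
with the most executed work. The other jobs are called \emph{players}. Their total work so far is at
most $PT$.

Next comes a tournament of $b$ stages, each of $N$ steps. At the start of a stage, the remaining
players are paired. In every step and every pair, an independent fair coin makes one player wide and
the other narrow. At the end of the stage, the member of each pair that was wide less often in that
stage is retired, with ties broken by a fair coin. This leaves $m$ players, and we choose $J_k$
uniformly among them. Define the following quantities:
\begin{itemize}
\item $PA$ is the total wide work executed in the tournament, so $A\le T$;
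\item $PA_k$ is the wide work of $J_k$ since time $0$, so $A_k\le T+A$;
\item $G$ is the running time for which $J_k$ is wide in the tournament;
\item $\Pi$ is the total stall time in the tournament.
\end{itemize}
Finally, we append to $J_k$ a narrow phase of work $T+A-A_k+G\ge0$ and retire all remaining jobs. This
phase starts after the tournament, so
\begin{equation}\label{eq:alg}
M\ge4T+A-A_k+G+\Pi .
\end{equation}

\emph{An offline schedule.} Reserve one processor for the narrow phases of each player. Give the other
$P'=P-n/2$ processors to a job that is in a wide phase, preferring $J_k$, then the other players, and
then the non-players. Let $U=(2T+A)P/P'$. We check that every job finishes by time $U$.

Job $J_k$ never waits. Its narrow work is at most $(T-G)+(T+A-A_k+G)=2T+A-A_k$, and its wide phases take
time $A_kP/P'$. Any other player is narrow for time at most $T$. At all other times before its
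completion, the $P'$ processors execute wide work of players, of which there is at most $P(T+A)$. While
a non-player is unfinished, the $P'$ processors are busy, and the total wide work is at most $P(2T+A)$.
Hence $M^*\le U$.

Since $A\le T$ and $n/P\le1/32$,
\[
(2+\epsilon)U-2(2T+A)=(2T+A)\,\frac{\epsilon+n/P}{1-n/(2P)}\le4T\left(\epsilon+\frac nP\right).
\]
By (\ref{eq:alg}), every outcome of the random choices therefore satisfies
\begin{equation}\label{eq:B}
B\ge G-(A-\Pi)-A_k-4T(\epsilon+n/P).
\end{equation}

\emph{Expectations.} The players have at most $2PT$ wide work in total, so $\E[A_k]\le2T/m$.

The shares in the first round of a step are independent of the coins of that step. The total share $y$
of the wide players in that round thus has expectation at most $1/2$. Let $X$ be the sum of $x_q$ over
the later rounds of the step. In those rounds the wide players have total share at most $y+X$. The step
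adds at most $\Lambda y+(\Lambda-L)X$ to $A$ and at least $\tau X$ to $\Pi$. As $\Lambda-L\le\tau$, we get
$\E[A-\Pi]\le T/2$.

In a stage, the winner of a pair is wide in $(N+|Z|)/2$ steps, where $Z$ is a sum of $N$ independent
uniform signs. We have $\E Z^2=N$ and $\E Z^4\le3N^2$, so H\"older's inequality gives
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sqrt N}2 .
\]
Given the earlier stages, each player survives the stage with probability $1/2$. The average, over the
remaining players, of the wide running time accumulated in the tournament therefore grows in
expectation by at least $\Lambda(N/2+\sqrt N/4)$ per stage. Hence $\E[G]\ge T/2+b\Lambda\sqrt N/4$.

Take expectations in (\ref{eq:B}). Since $1/(64\theta)\le\sqrt N\le1/(32\theta)$,
\[
B\ge b\Lambda\sqrt N\left(\frac14-4\theta\sqrt N\right)\ge\frac{b\Lambda\sqrt N}{8}
\ge\frac{b(L+\tau)}{1024\,\theta},
\]
as claimed.
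\end{proof}

\begin{corollary}\label{cor:tight}
The following hold for deterministic algorithms on the two-level system.
\begin{itemize}
\item[(a)] If $0<\epsilon\le1/96$ and $\epsilon^{-2}\le n\le\epsilon P$, then the best additive term
for the ratio $2-1/P+\epsilon$ and $n$ jobs is $\Theta((L+\tau)\epsilon^{-1}\log n)$.
\item[(b)] If $P$ is sufficiently large and $n\ge4\lceil\sqrt P\rceil$, then a ratio of at most $2$
requires an additive term $\Omega((L+\tau)\sqrt P)$. The additive term of Corollary \ref{cor:main} is
then optimal up to a factor $O(\log n)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The upper bound is Theorem \ref{thm:main} with $\delta=\epsilon$. For the lower bound, apply Theorem
\ref{thm:lower} with $m=\lceil1/\epsilon\rceil\le2\sqrt n$ and the largest $b$ such that $2^{b+1}m\le n$.
Then $\theta\le3\epsilon$. Also $b\ge\frac12\log_2n-3\ge\frac14\log_2n$, because $n\ge96^2$.

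(b) Apply Theorem \ref{thm:lower} with $\epsilon=0$, $b=1$ and $m=\lceil\sqrt P\rceil$, for which
$\theta=O(1/\sqrt P)$.
\end{proof}

\section{Related Work}

We review three lines of work on which this paper builds.

\emph{Adaptive Scheduling.} Agrawal et al. \cite{Agrawal06} introduced A-Greedy, which raises or lowers
a job's desire by a factor $\gamma>1$, guided by a utilization threshold $u\in(0,1)$. He et al.
\cite{He08} combined it with dynamic equi-partitioning for two-level systems. The bounds on its waste
and running time lead to the asymptotic makespan ratio $(1+\gamma)/u+2/(1-u)>8$. Sun et al. \cite{Sun11}
proposed A-Control, whose guarantees depend on the transition factor. Cao et al. \cite{Cao14} extended
both schedulers to arbitrary trees, and the model and the DS scheme used here are theirs. Sun et al.
\cite{Sun14} considered hierarchies under a different objective, the set response time. These makespan
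analyses bound the waste of each job by a multiple of its own work, and separately bound the time for
which its desire is met. Our analysis instead charges the waste of the whole system to the span of one
job.

\emph{Non-clairvoyant Scheduling.} The ratio $2-1/P$ goes back to Graham \cite{Graham69}, and Shmoys
et al. \cite{Shmoys95} showed that deterministic non-clairvoyant algorithms cannot improve on it, even
with preemption. Brecht et al. \cite{Brecht97} attained it for parallel jobs. He et al. \cite{He07} gave
a generalization to several resource types with arbitrary release times. Both of these algorithms
react to the instantaneous parallelism of the jobs. Without any feedback, Robert and Schabanel
\cite{Robert07} showed that the best makespan ratio for batched jobs with changing speedup is
$\Theta(\log n/\log\log n)$.

\emph{Multiplicative Weights.} The exponential update and the use of the logarithm of the total weight
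as a potential are due to Littlestone and Warmuth \cite{Littlestone94} and Freund and Schapire
\cite{Freund97}. Blum and Burch \cite{Blum00} observed that such updates move little probability mass
and so tolerate switching costs. Lemma \ref{lem:round} rests on these ideas. The closest application
that we know of is by Perez-Salazar et al. \cite{Perez19}. They share a divisible resource among a
fixed set of users with queues, using multiplicative weights and binary activity feedback. They obtain
nearly optimal total work and approximate service guarantees, but do not treat the makespan of jobs
with limited parallelism. The steps specific to our problem are the comparison of idleness with span
(Lemma \ref{lem:job}), the two-slope potential that removes the factor $1+\delta$ (Lemma
\ref{lem:potential}), and the treatment of release times (Lemma \ref{lem:light}).

\section{Conclusions}

We have shown that, with fractional allocations, periodic utilization feedback suffices for the optimal
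deterministic asymptotic ratio $2-1/P$. This holds in any hierarchy with nested quanta, and also when
reallocation causes a proportional delay. For the ratio $2-1/P+\epsilon$, the additive term is optimal
up to a constant factor in the range of Corollary \ref{cor:tight}(a). For the exact ratio, a factor of
$\log n$ remains between the bounds in Corollary \ref{cor:tight}(b). MW-DS may give some jobs very
small shares, and it does not exploit the shorter quanta of the lower levels. It would be interesting
to obtain the same ratio with integral allocations or with fairness guarantees, and to use the shorter
quanta to reduce the additive term on particular trees.

\end{document}
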